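# Credible Truth Serums for Massively Crowdsourced Evaluation Tasks

Claude

*Autonomous unpublished manuscript*

Mechanisms for eliciting unverifiable evaluations often compute their rewards from population statistics that only the paying platform can see. We ask which of them the platform would run honestly. For a homogeneous population, a platform that is required only to offer fair odds on agreement minimizes its own bill by posting the square root rewards of Kamble et al., at one particular scale. Among all mechanisms with nonnegative payments that the platform has no reason to manipulate, this one maximizes the ratio of pay for honest work to pay for guessing. It does so in every generating model at once, and it is essentially the only mechanism that does. For a heterogeneous population with binary evaluations and regular filters, every nonzero truthful output agreement mechanism can be manipulated. With two evaluators per object, we find the optimal mechanism in this case too.

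## 1. INTRODUCTION

Review sites and labeling platforms pay for opinions that nobody can check. A common method is *output agreement*: several people evaluate one object and are rewarded if their answers coincide. A flat reward draws them toward popular answers, so the reward has to depend on the answer. [Kamble et al. 2015] showed how to set it. If the agents are statistically alike, the reward for an answer should be inversely proportional to the square root of the frequency of agreement on that answer. If the agents differ, the answers are binary and a regularity condition holds, it should be inversely proportional to the frequency of the answer itself. We call these the *square root rule* and the *inverse frequency rule*. Both leave the scale of the rewards free.

These frequencies come from thousands of evaluations that an individual agent never sees, and they are computed by the party that pays. An agent can check that she was paid according to the posted rewards. She cannot check that the rewards were computed honestly. A platform that distorts its statistics may save money, and an agent who anticipates this may do better by lying.

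In this paper we study *credible* mechanisms, under which the platform never gains by misstating its statistics. A constant wage is credible, but it pays a crowd that guesses as much as a crowd that works. We therefore ask how large a premium a credible mechanism can pay for information, and we determine the answer exactly in both settings of Kamble et al.

For a homogeneous population with two evaluators per object, the largest possible ratio of honest pay to pay for guessing is

$$\Big(\sum_s \sqrt{P(\text{both evaluations equal } s)}\Big)^2 .$$

Essentially one mechanism attains this ratio in all models, and it is a scaling of the square root rule. Neither output agreement nor truthfulness is assumed in this characterization. Both are consequences. The result extends to any number of evaluators. For a heterogeneous population, no nonzero scaling of the inverse frequency rule is credible. The optimal credible mechanism adds to that rule a side payment that depends only on the peer's report.

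The idea in the homogeneous case is to treat the platform as a bookmaker. It may post any rewards whose reciprocals sum to one. Lowering the reward on one answer then forces it to raise the reward on another, and the cheapest compromise is the square root rule. The matching upper bound holds because the platform can always pretend that the crowd is guessing.

We set up the model in Section 2 and discuss earlier work in Section 3. Sections 4 and 5 treat homogeneous and heterogeneous populations respectively, and Section 6 lists limitations and open questions.

## 2. MODEL

We use the generating model of [Kamble et al. 2015]. Each object has a hidden type $X$, drawn from a distribution with full support on a finite set of arbitrary size. Objects are independent. Each is seen by $m\ge2$ agents, whose evaluations lie in a finite set $\mathcal S$, $|\mathcal S|\ge2$, and are independent given $X$. The conditional distribution of an agent's evaluation given the type is her *filter*.

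Until Section 5 the population is *homogeneous*: everyone has the same filter $p(s|h)$. We write $f_s$ for the random variable $p(s|X)$ and assume $E f_s>0$ for all $s$. The *statistic* of the model is the joint distribution of the evaluations of one object,

$$M(s_1,\dots,s_m)=E[f_{s_1}\cdots f_{s_m}].$$

Let $\mathcal D$ be the set of statistics of all such models. It contains $q^{\otimes m}$ for every positive probability vector $q$ on $\mathcal S$. We call these statistics *uninformative*.

A *contract* is a function $\tau:\mathcal S^m\to[0,\infty)$. It gives an agent's payment in terms of her own report, listed first, and the reports of her peers. We write $\langle\tau,M\rangle=\sum_{\mathbf s}\tau(\mathbf s)M(\mathbf s)$. A *mechanism* assigns a contract $\tau_M$ to every $M\in\mathcal D$. It is an *output agreement mechanism* if its contracts pay nothing unless all $m$ reports coincide.

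The platform, or *principal*, knows $M$ from its many objects. (Section 4.3 drops this assumption.) It announces some $M'\in\mathcal D$ and posts $\tau_{M'}$, after which the agents report. The reports on an object are visible to its evaluators, so the contract can be enforced. The announcement cannot be audited.

*Definition* 2.1. A mechanism is *truthful* if, in every generating model, truthful reporting is a Bayes-Nash equilibrium under the contract assigned to that model's statistic. It is *credible* if

$$\langle\tau_M,M\rangle\le\langle\tau_{M'},M\rangle\qquad\text{for all }M,M'\in\mathcal D .$$

Thus in a credible and truthful mechanism, honest announcements and honest reports are best responses to each other.

*Example* 2.2. **Rigging the square root rule.** Let $m=2$, let agreement on $s$ pay $1/\sqrt{M(s,s)}$, and suppose that

$$M=\frac1{75}\begin{pmatrix}64&5\\5&1\end{pmatrix}.$$

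The honest rewards are in the ratio $1:8$ and cost $9/\sqrt{75}\approx1.04$ per evaluation. The principal can instead announce that evaluators always agree, with frequencies $16/17$ and $1/17$. The rewards are then in the ratio $1:4$ and cost $17\sqrt{17}/75\approx0.93$. Under the true model, an agent holding the rare answer puts odds of $5:1$ on her peer holding the common one. At the rigged rewards she prefers to lie.

*Definition* 2.3. The *pay* of a mechanism at $M$ is $C(M)=\langle\tau_M,M\rangle$. Its *base pay* is $b=\sup_q C(q^{\otimes m})$.

The base pay is the most that a crowd can earn by ignoring the objects and answering at random. Such guessing is an equilibrium of every truthful mechanism, because truthfulness at an uninformative statistic forces all reports to earn the same amount. The ratio $C(M)/b$ is the premium for information. We consider mechanisms with finite base pay whenever we bound this premium.

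## 3. RELATED WORK

The peer prediction method [Miller et al. 2005] uses a known generating model, and the Bayesian truth serum [Prelec 2004] replaces this knowledge by asking for predictions. Mechanisms with many tasks replace it by data [Dasgupta and Ghosh 2013; Radanovic and Faltings 2015; Shnayder et al. 2016; Kong 2020], and recent work bounds the number of tasks needed [Aznag et al. 2026; Kong 2026]. In all of these the principal is trusted to compute the payments.

The closest work is [Kamble et al. 2015] and its later version [Kamble et al. 2023]. The truthfulness of the square root rule, and of the inverse frequency rule for regular filters, is theirs. So is the quantity $\Gamma$ below for $m=2$, which the later version introduces as an agreement measure. That version uses the constant scale of Example 2.2. Rewards of the form $1/q_s$ also appear in the Peer Truth Serum [Radanovic et al. 2016], where $q$ estimates the frequencies of the answers and truthfulness needs a further condition on beliefs.

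Contracts have been chosen by optimization before. [Jurca and Faltings 2006] minimize payments subject to incentive constraints for a known model. Our principal is under no such constraints. [Schoenebeck and Yu 2020] learn a scoring function that *maximizes* the agents' expected score, so a principal who pays that score benefits from learning badly. [Robertson 2026] lets a critic choose the notion of agreement strategically, with replicated runs in place of peers.

Two ingredients of Theorem 4.1 are classical. Its minimization is the one that defines Sibson's mutual information [Sibson 1969; Esposito et al. 2024], and its use of Hölder's inequality is the usual proof that pseudospherical scores are proper [Gneiting and Raftery 2007]. What we add there is that the minimizer of the first is the normalization required by the second.

Our notion of credibility is adapted from the one that [Akbarpour and Li 2020] define for auctions. The temptation to understate unverifiable performance is familiar in contract theory, where the remedies include fixed prize pools [Malcomson 1984] and destroying surplus [MacLeod 2003]. [Goel et al. 2020] avoid trusting the principal by running peer prediction on a public ledger. To our knowledge, optimal credible peer prediction mechanisms have not been characterized before.

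## 4. HOMOGENEOUS POPULATION

Our first mechanism leaves the rewards to the principal, subject to one constraint that any agent can check.

**Mechanism 1 (Fair odds):**

- The principal posts any positive probability vector $q$ on $\mathcal S$.
- If all $m$ evaluators of an object report $s$, each receives $q_s^{-(m-1)}$. Otherwise they receive nothing.

For $M\in\mathcal D$ define

$$x_s=M(s,\dots,s)^{1/m}=(Ef_s^m)^{1/m},\qquad \Gamma=\Gamma(M)=\sum_s x_s,\qquad q^*_s=x_s/\Gamma .$$

Let $\tau^*_M$ be the contract with $q=q^*$. For $m=2$ it is the square root rule with scale $\Gamma$.

THEOREM 4.1. *The vector $q^*$ is the unique minimizer of the principal's expected payment, and the minimum is $\Gamma^m$. The mechanism $\tau^*$ is credible and truthful, with base pay $1$. The truthful equilibrium is strict whenever no two of the $f_s$ are proportional.*

PROOF. By Jensen's inequality, the expected payment under $q$ satisfies

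$$\sum_s \frac{x_s^m}{q_s^{m-1}}=\sum_s q_s\Big(\frac{x_s}{q_s}\Big)^m\ge\Gamma^m,$$

with equality exactly when $x_s/q_s$ is constant. This gives the first claim and credibility. Uninformative statistics have $\Gamma=1$, so the base pay is $1$.

By Hölder's inequality, an agent with evaluation $s$ who reports $t$ expects

$$\frac{\Gamma^{m-1}}{Ef_s}\cdot\frac{E[f_sf_t^{m-1}]}{x_t^{m-1}}\le\frac{\Gamma^{m-1}}{Ef_s}\,x_s .$$

Equality holds exactly when $f_t$ is proportional to $f_s$, and in particular when $t=s$. □

The next theorem compares Mechanism 1 with arbitrary credible mechanisms, which may reward disagreements in any way.

THEOREM 4.2. *Every credible mechanism with base pay $b$ satisfies*

$$C(M)\le b\,\Gamma(M)^m\qquad\text{for all }M\in\mathcal D .$$

*If equality holds for all $M$, then $\tau_M(\mathbf s)=b\,\tau^*_M(\mathbf s)$ for every $M$ and every profile $\mathbf s$ with $M(\mathbf s)>0$.*

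PROOF. Let $U=(q^*)^{\otimes m}$. Hölder's inequality gives, for every profile,

$$M(s_1,\dots,s_m)\le x_{s_1}\cdots x_{s_m}=\Gamma^m\,U(s_1,\dots,s_m).\tag{1}$$

The principal may announce $U$, and $\tau_U$ is nonnegative. Hence

$$C(M)\le\langle\tau_U,M\rangle\le\Gamma^m\langle\tau_U,U\rangle\le b\,\Gamma^m .$$

Now suppose that equality holds everywhere. Fix $M$ and $s$, and let $\delta_s$ be the point mass at $(s,\dots,s)$. For $\varepsilon>0$ the distribution $(M+\varepsilon\delta_s)/(1+\varepsilon)$ lies in $\mathcal D$, since it is obtained by adding a type that everyone evaluates as $s$. At that statistic the principal may announce $M$. Credibility, multiplied through by $1+\varepsilon$, gives

$$C(M)+\varepsilon\,\tau_M(s,\dots,s)\ \ge\ b\Big(\Gamma-x_s+(x_s^m+\varepsilon)^{1/m}\Big)^m .$$

The two sides agree at $\varepsilon=0$. Comparing their derivatives there yields

$$\tau_M(s,\dots,s)\ge b\,(\Gamma/x_s)^{m-1}=b\,\tau_M^*(s,\dots,s).$$

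On profiles that are not unanimous, $\tau_M^*=0$. So $\tau_M-b\tau_M^*$ is nonnegative everywhere. Its expectation under $M$ is zero, and therefore it vanishes on the support of $M$. □

The optimal premium $\Gamma^m$ equals $\exp((m-1)I_m)$, where $I_m$ is Sibson's mutual information of order $m$ between the hidden type and one evaluation. The theorem also gives a price for the lack of trust. Suppose an evaluation costs the agent $e>0$, and working should be at least as attractive as collective guessing, so that $C(M)-e\ge b$. Then a credible mechanism must pay at least $e/(1-\Gamma^{-m})$, and a multiple of Mechanism 1 meets this requirement at exactly that cost.

Within output agreement, uniqueness needs no optimality assumption.

THEOREM 4.3. *Every credible and truthful output agreement mechanism equals $b\tau^*$ for a constant $b\ge0$.*

PROOF. Let $r_q(t)$ be the reward for agreement on $t$ at the statistic $q^{\otimes m}$. In a model with one type and filter $q$, reporting $t$ earns $r_q(t)q_t^{m-1}$ whatever the agent's evaluation. By truthfulness this is the same for all $t$, so it equals $c(q):=C(q^{\otimes m})$. Credibility gives

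$$c(q)\le c(q')\sum_s q_s^m/(q_s')^{m-1}.$$

As a function of the probability vector $q$, the sum is smooth and has its minimum $1$ at $q=q'$. It is therefore $1+O(\|q-q'\|^2)$, uniformly along any segment of positive vectors. Dividing the segment from $q$ to $q'$ into $n$ equal steps gives $c(q)\le c(q')(1+O(n^{-2}))^n$. Letting $n\to\infty$ and exchanging the endpoints shows that $c$ is a constant $b$.

Inequality (1) is an equality on unanimous profiles. Hence $\langle\tau,M\rangle=\Gamma^m\langle\tau,U\rangle$ for every output agreement contract $\tau$. Minimizing over the contracts of the mechanism gives $C(M)=\Gamma^mC(U)=b\Gamma^m$. Unanimous profiles have positive probability, so Theorem 4.2 completes the proof. □

### 4.1. A comparison with the peer prediction method

A change of scale makes the square root rule credible. No change of scale does the same for the peer prediction method while keeping its incentives strict. At an uninformative statistic all evaluations induce the same prediction, so that method's contract ignores the agent's own report. This holds for every scoring rule, even with a scale and a shift that depend on $M$.

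PROPOSITION 4.4. *Let $m=2$. If a credible mechanism ignores the agent's own report at every uninformative statistic, then there is no model in which truthful reporting is a strict equilibrium.*

PROOF. Let $p$ be the marginal of $M$ and put $U=p^{\otimes2}$. The contract $\tau_U$ depends only on the peer's report, which has the same distribution under $M$ and $U$. Using credibility twice,

$$\langle\tau_M,M\rangle\le\langle\tau_U,M\rangle=\langle\tau_U,U\rangle\le\langle\tau_M,U\rangle .$$

The last term is what an agent earns by reporting an independent draw from $p$. □

### 4.2. Contracts that cover several objects

Suppose an agent evaluates $Q$ objects and can verify the reports on all of them. A contract is then a nonnegative function on $(\mathcal S^m)^Q$, and pay, base pay and credibility are defined with $M^{\otimes Q}$ as the distribution of reports. This class includes mechanisms that need no announcement, such as that of [Kong 2020], once they are shifted to be nonnegative.

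PROPOSITION 4.5. *Every credible mechanism of this kind satisfies $C(M)\le b\,\Gamma(M)^{mQ}$. Paying the product of the $Q$ payments of $\tau^*_M$ is credible and truthful, and attains the bound for all $M$.*

PROOF. By (1), $M^{\otimes Q}\le\Gamma^{mQ}U^{\otimes Q}$ entrywise, and the bound follows as in Theorem 4.2. For the product contract, independence across objects makes the principal's expected payment a product of $Q$ nonnegative factors. The same is true of the agent's expected payment given her evaluations and reports. Theorem 4.1 applies to each factor. □

Multiplicative payments were used earlier, with gold standard questions, by [Shah and Zhou 2016].

### 4.3. A principal that does not know the model

Mechanism 1 does not prescribe an estimator. The next result shows that any method that keeps the principal's bill low also keeps the agents truthful.

PROPOSITION 4.6. *Let $m=2$ and $\Delta=\min_{s\ne t}\,(x_sx_t-M(s,t))$. If truthful reporting is not a strict equilibrium under the posted vector $q$, then the expected payment to truthful agents is at least $\Gamma^2+2\Delta^2$.*

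PROOF. Put $g_s=x_s/q_s$. The expected payment is $\sum_sx_sg_s$, and $\sum_sx_s/g_s=1$. Multiplying these sums gives

$$\sum_sx_sg_s-\Gamma^2=\sum_{\{s,t\}}x_sx_t\Big(\frac{g_s}{g_t}+\frac{g_t}{g_s}-2\Big),$$

where the sum is over unordered pairs of distinct answers and every term is nonnegative.

Suppose an agent with evaluation $s$ weakly prefers to report $t\ne s$. Then $M(s,t)/q_t\ge x_s^2/q_s$, that is, $g_s/g_t\le M(s,t)/(x_sx_t)\le1$. Since $z+1/z$ decreases on $(0,1]$, the term for $\{s,t\}$ is at least $(x_sx_t-M(s,t))^2/M(s,t)$. This is at least $2\Delta^2$, because $M(s,t)\le1/2$. □

Suppose that $\Delta>0$ and that the principal chooses the odds for each object from the reports on earlier ones. If its total expected payment per evaluator over $N$ objects is $N\Gamma^2+R$, then the expected number of objects on which truthful reporting is not a strict equilibrium is at most $R/(2\Delta^2)$.

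## 5. HETEROGENEOUS POPULATION

In this section $m=2$ and there are two answers. If $a$ is one of them, $\bar a$ denotes the other. Each agent knows her own filter. The filters are drawn independently from a common distribution, and independently of the types. Following [Kamble et al. 2015], the population is *regular* if the types can be ordered so that, under every filter in the support, the probability of a fixed answer is nondecreasing in the type. A mechanism is *truthful for regular populations* if, in every regular model, truthful reporting is a best response to a truthful peer for every filter in the support. Homogeneous models are regular, so such a mechanism is also truthful in the earlier sense.

The statistic of a heterogeneous model is that of the homogeneous model with the average filter. If $a$ has frequency $p$, it has the form

$$M(a,a)=p^2+\sigma,\qquad M(a,\bar a)=p(1-p)-\sigma,\qquad M(\bar a,\bar a)=(1-p)^2+\sigma,$$

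where $\sigma=\det M=\operatorname{Var}f_a$.

All values $0<p<1$ and $0\le\sigma\le p(1-p)$ occur. To see this, let $X\in\{0,1\}$ have mean $p$, and for $\eta\in[0,1]$ let the filter $\phi_\eta$ give $a$ with probability $p+\eta(X-p)$. An average filter $\phi_\lambda$ gives $\sigma=\lambda^2p(1-p)$. We call $M$ *interior* if $0<\sigma<p(1-p)$, that is, if its entries and its determinant are positive.

LEMMA 5.1. *If a mechanism is truthful for regular populations and $M$ is interior, then $\tau=\tau_M$ satisfies*

$$p\,\tau(a,a)+(1-p)\,\tau(a,\bar a)=p\,\tau(\bar a,a)+(1-p)\,\tau(\bar a,\bar a).\tag{2}$$

PROOF. Here $0<\lambda<1$. For $0<\varepsilon<\lambda$, mix the filters $\phi_\varepsilon$ and $\phi_1$ so that their average is $\phi_\lambda$. This is a regular model with statistic $M$. As $\varepsilon\to0$, the probability that an agent with filter $\phi_\varepsilon$ assigns to her peer holding $a$ tends to $p$, whichever evaluation she has. Her two incentive constraints converge to the two inequalities that make up (2). □

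PROPOSITION 5.2. *A credible output agreement mechanism that is truthful for regular populations never pays anything.*

PROOF. By Theorem 4.3 it equals $b\tau^*$. Condition (2) then reads

$$\frac{bp}{\sqrt{p^2+\sigma}}=\frac{b(1-p)}{\sqrt{(1-p)^2+\sigma}} .$$

At an interior statistic with $p\ne1/2$, this forces $b=0$. □

### 5.1. The optimal mechanism for regular filters

Some disagreements must therefore be paid. The following mechanism does so through a payment that the agent cannot influence.

**Mechanism 2 (Agreement with a side payment):**

- The principal names an answer $a$ and any two numbers with $\tfrac12\le q\le u<1$. Put $\kappa=1/(q(1-q))$.
- Agreement on $a$ pays $\kappa(1-u)$, and agreement on $\bar a$ pays $\kappa u$.
- Whenever her peer reports $a$, the agent additionally receives
$$\kappa\big[\,2(u-q)-\ln(u/q)\,\big].$$

The side payment is nonnegative, since $\ln(u/q)\le(u-q)/q\le2(u-q)$. We denote this contract by $(a,q,u)$. When $u=q$ it is the fair odds contract with weight $q$ on $a$.

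Given $M$, from now on let $a$ be an answer with frequency $p\ge1/2$, and put

$$A(q)=M(a,a)-p\ln(p/q).$$

The function $A(q)-pq$ is strictly increasing on $(0,1)$ and equals $\sigma\ge0$ at $q=p$. Define

$$\hat q=\min\{q\in[\tfrac12,p]:A(q)\ge pq\},\qquad \Phi(M)=A(\hat q)/\hat q^{\,2},$$

and let $\tau^\circ_M$ be the contract $(a,\hat q,p)$. Note that

$$A(\hat q)=p\hat q\qquad\text{or}\qquad\hat q=\tfrac12.\tag{3}$$

THEOREM 5.3. *The contract $\tau^\circ_M$ is the unique cheapest contract available in Mechanism 2, and it costs $\Phi(M)$. The mechanism $\tau^\circ$ is credible and truthful for regular populations, with base pay $1$. The equilibrium is strict if the filters are strictly monotone and there are at least two types.*

PROOF. If the principal names an answer $s$ of frequency $w$, then $M(\bar s,\bar s)=1-2w+M(s,s)$, and its expected payment is

$$\frac{M(s,s)+u-2qw-w\ln(u/q)}{q(1-q)}.\tag{4}$$

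For fixed $s$ and $q$, this is uniquely minimized at $u=\max(q,w)$. Three families of candidates remain:

1. the contracts $(a,q,p)$ with $\frac12\le q\le p$;
2. fair odds contracts with weight at least $p$ on $a$;
3. fair odds contracts with weight at most $\frac12$ on $a$, which arise from naming $\bar a$.

The cost of a fair odds contract is strictly convex in the weight on $a$, with minimum at $q_a^*$. Since $x_a^2=p^2+\sigma$ and $x_{\bar a}^2=(1-p)^2+\sigma$, we have $\frac12\le q^*_a\le p$. So the unique cheapest member of the second family is $(a,p,p)$, which is in the first family. The unique cheapest member of the third is $(a,\frac12,\frac12)$, which either equals $(a,\frac12,p)$ or costs strictly more.

It remains to minimize over the first family. There the cost and its derivative are

$$h(q)=\frac{A(q)+p(1-2q)}{q(1-q)},\qquad h'(q)=\frac{(2q-1)\,(A(q)-pq)}{q^2(1-q)^2}.$$

Hence $\hat q$ is the unique minimizer, and $h(\hat q)=\Phi(M)$ in either case of (3). This proves credibility. If $\sigma=0$, then $\hat q=p$ and $\Phi=1$, so the base pay is $1$.

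The principal thus chooses $u$ to be the true frequency of $a$, and the agreement rewards follow the inverse frequency rule. The side payment does not depend on the agent's report. If she assigns probability $\pi$ to her peer holding $a$, then reporting $a$ earns $\kappa(\pi-p)$ more than reporting $\bar a$. Let $\phi$ be her own probability of $a$ given $X$. Then

$$\pi-p=\frac{\operatorname{Cov}(\phi,f_a)}{E\phi}\ \text{ after evaluation }a,\qquad \pi-p=-\frac{\operatorname{Cov}(\phi,f_a)}{1-E\phi}\ \text{ after evaluation }\bar a,$$

whenever the evaluation has positive probability. The functions $\phi$ and $f_a$ are monotone in the same direction, so their covariance is nonnegative. It is positive under the condition for strictness. □

THEOREM 5.4. *Every credible mechanism with base pay $b$ that is truthful for regular populations satisfies*

$$C(M)\le b\,\Phi(M)\qquad\text{for all }M\in\mathcal D .$$

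*If equality holds for all $M$, then $\tau_M=b\,\tau^\circ_M$ at every interior $M$.*

PROOF. We deform $M$ along a path on which (2) prevents the principal's cost from falling, and apply Theorem 4.2 at the end of the path.

For a symmetric nonnegative $2\times2$ matrix $B$, put $V(B)=\inf_{M'\in\mathcal D}\langle\tau_{M'},B\rangle$. This function is finite, concave, positively homogeneous and nondecreasing in each entry. By credibility it equals $C$ on $\mathcal D$. As an infimum of linear functions, it is upper semicontinuous. It is also lower semicontinuous, because $B_n\to B$ implies $B_n\ge(1-\varepsilon)B$ eventually, for every $\varepsilon>0$. By concavity it is locally Lipschitz where all entries are positive.

Let $T=p/\hat q$. For $1\le t\le T$, define $B(t)$ by

$$B_{aa}=M(a,a)-p\ln t,\qquad B_{a\bar a}=B_{\bar aa}=p-B_{aa},\qquad B_{\bar a\bar a}=t-2p+B_{aa}.$$

Then $B(1)=M$, the row sums are $p$ and $t-p$, and

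$$\det B(t)=tB_{aa}-p^2=t\,\big(A(q)-pq\big)\qquad\text{with }q=p/t .$$

For $1<t<T$ the determinant is positive, so $B_{aa}>0$ and hence $B_{\bar a\bar a}>0$. Also $B_{a\bar a}\ge p\ln t>0$. Thus $B(t)/t$ is an interior statistic, and by Lemma 5.1 its contract $\tau$ satisfies

$$p\,\tau(a,a)+(t-p)\,\tau(a,\bar a)=p\,\tau(\bar a,a)+(t-p)\,\tau(\bar a,\bar a).$$

It follows that

$$t\,\langle\tau,B'(t)\rangle=-p\,\tau(a,a)+p\,\tau(a,\bar a)+p\,\tau(\bar a,a)+(t-p)\,\tau(\bar a,\bar a)=t\,\tau(a,\bar a)\ge0 .$$

The function $v=V\circ B$ lies below $\langle\tau,B(\cdot)\rangle$ and touches it at $t$. So $v'(t)=\langle\tau,B'(t)\rangle\ge0$ wherever $v$ is differentiable. Since $v$ is locally Lipschitz on $(1,T)$ and continuous on $[1,T]$, we obtain $C(M)\le V(B(T))$. This is trivially true if $T=1$.

The matrix $B(T)/T$ is nonnegative, with positive row sums and nonnegative determinant, so it lies in $\mathcal D$. The row sums of $B(T)$ are in the ratio $\hat q:(1-\hat q)$. By (3), either $B(T)$ has rank one or $\hat q=\frac12$. In both cases its diagonal entries are in the ratio $\hat q^2:(1-\hat q)^2$. Theorem 4.2 and homogeneity now give

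$$V(B(T))\le b\Big(\sqrt{B_{aa}(T)}+\sqrt{B_{\bar a\bar a}(T)}\Big)^2=b\,\frac{A(\hat q)}{\hat q^{\,2}}=b\,\Phi(M).$$

Finally, suppose that $C=b\Phi$. The contract $\tau_M^\circ$ is continuous in $M$. Indeed, $\hat q$ is the root of a strictly increasing function that varies continuously with $M$, truncated below at $\frac12$, and at $p=\frac12$ both choices of $a$ give the same contract.

Let $M$ be interior and let $H$ be symmetric with entries summing to zero. For small $\varepsilon>0$ we have $M_\varepsilon=M+\varepsilon H\in\mathcal D$. The credibility of the two mechanisms gives

$$\langle\tau_M,M_\varepsilon\rangle\ \ge\ b\,\Phi(M_\varepsilon)=b\,\langle\tau^\circ_{M_\varepsilon},M_\varepsilon\rangle\ \ge\ b\,\Phi(M)+\varepsilon b\,\langle\tau^\circ_{M_\varepsilon},H\rangle .$$

Subtracting $\langle\tau_M,M\rangle=b\Phi(M)$, dividing by $\varepsilon$ and letting $\varepsilon\to0$ yields $\langle\tau_M,H\rangle\ge b\langle\tau^\circ_M,H\rangle$. Replacing $H$ by $-H$ gives equality.

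So $D=\tau_M-b\tau^\circ_M$ is orthogonal to $M$ and to every such $H$, and hence to all symmetric matrices. Its diagonal is therefore zero, and $D(a,\bar a)=-D(\bar a,a)=d$ for some $d$. Both contracts satisfy (2), so $(1-p)d=-pd$ and $d=0$. □

For comparison, consider the contracts

$$1+4\,(\mathbf 1\{\text{own report is }a\}-u)(\mathbf 1\{\text{peer's report is }a\}-u),\qquad 0<u<1,$$

a centered form of the score of [Dasgupta and Ghosh 2013]. They are nonnegative and cost $1+4\sigma+4(p-u)^2$. Choosing $u=p$ therefore gives a credible mechanism with base pay $1$, and it is truthful for regular populations by the covariance argument above. In Example 2.2 it pays honest work $2.8\%$ more than guessing. Mechanism 2 pays about $7\%$ more, and Mechanism 1, whose guarantee needs homogeneity, pays $8\%$ more.

## 6. DISCUSSION

The square root rule was proposed as a simple way to keep agents truthful. We have shown that it is also what results from asking for the largest premium that an unaudited principal will pay. For regular heterogeneous populations, the same question leads to the inverse frequency rule with a specific scale and side payment.

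The results rest on three modeling choices. Payments are nonnegative, which amounts to a bound on fines. The reports on an agent's own objects are genuine and visible to her, so we do not protect her against a principal that invents her peers. And we measure a mechanism by its premium over collective guessing. Other objectives, such as the smallest loss from an individual lie, may select other credible mechanisms, although by Theorem 4.3 not other truthful output agreement mechanisms.

Two questions remain open. We do not know whether one mechanism is optimal in all regular heterogeneous models when there are three or more evaluators per object. We also do not know how the optimal premium changes if the principal's announcement is audited with small probability.
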